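\documentclass[aps,pre,onecolumn,amsmath,amssymb,10pt]{revtex4-1}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\br}{\langle\lambda\rangle}

\begin{document}

\title{Exact Koopman spectrum of the periodic Burgers equation with conservative white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Burgers equation is a common test case for dynamic mode decomposition, because the Cole--Hopf transformation gives its Koopman eigenvalues in the absence of process noise. With process noise, that calculation no longer applies. In this paper, we characterize the spectrum of the stochastic Koopman generator of the Burgers equation on a circle, with zero mean velocity and white noise of any intensity in the flux. The generator has compact resolvent on the $L^2$ space of the invariant measure. Its eigenvalues correspond, with algebraic multiplicities, to the isolated solutions of two explicit quadratic integral equations on the half-line. Equations of this type were known from nonrigorous Bethe ansatz calculations. We also prove that every eigenvalue that is simple within a nonzero wavenumber appears in the autocovariance of the velocity.
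\end{abstract}

\maketitle

\section{Introduction}

Koopman analysis studies a nonlinear system through the linear operator that advances its observables \cite{Mezic}, and dynamic mode decomposition (DMD) \cite{Schmid} estimates the eigenvalues of this operator from data. For a system with process noise, the target is the {\em stochastic Koopman operator}. Takeishi, Kawahara, and Yairi \cite{TKY} introduced subspace DMD to remove the bias caused by observation noise while retaining the effect of process noise on the eigenvalues. Later estimators and guarantees include \cite{WM,Kostic}.

The effect that these methods aim to retain is rarely known. One example in \cite{TKY} is a noisy Burgers equation. Without noise, its eigenvalues are sums of eigenvalues of the heat equation \cite{PK}. With noise, the estimates could only be compared with other numerical estimates. We seek the exact answer when the noise enters the flux and the boundary condition is periodic. The example in \cite{TKY} itself has additive forcing and Dirichlet conditions, and it is not covered.

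Our equation is the derivative of the Kardar--Parisi--Zhang (KPZ) equation \cite{KPZ}. Gubinelli and Perkowski \cite{GP} constructed its generator and proved exponential ergodicity. Its eigenvalues have been studied in physics by the Bethe ansatz. Gwa and Spohn \cite{GS} and Kim \cite{Kim} worked with the exclusion process, and Brunet and Derrida \cite{BD} obtained an integral equation for the ground state by the replica method. Closest to this paper, Prolhac \cite{P17} derived a functional equation for the spectral gap in the weakly asymmetric limit and solved it perturbatively; see also the review \cite{P24}. Rigorous formulas on the ring are available in the totally asymmetric case \cite{BL}. To our knowledge, it has not been proved that such equations give the eigenvalues of the Burgers generator, or that they give all of them.

We prove both statements. Let $c>0$ be the dimensionless noise intensity, and consider the following equations for rapidly decaying complex functions $a,b$ on $[0,\infty)$:
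\begin{equation}\label{eq:bethe}
\begin{aligned}
\sinh\!\left(\tfrac{cw}{2}\right)a(w)+\int_0^\infty\sinh\!\left(\tfrac{cw}{2}+cv\right)a(w+v)\,b(v)\,dv&=D\,e^{-cw^2/2},\\
\sinh\!\left(\tfrac{cw}{2}\right)b(w)+\int_0^\infty\sinh\!\left(\tfrac{cw}{2}+cv\right)b(w+v)\,a(v)\,dv&=D\,e^{-cw^2/2}.
\end{aligned}
\end{equation}
The constant $D$ is fixed by setting $w=0$. Theorem~\ref{thm:main} states that the eigenvalues are exactly the numbers
\begin{equation}\label{eq:energy}
E(a,b)=\tfrac12a(0)^2-a'(0),
\end{equation}
where $(a,b)$ ranges over the isolated solutions, and that the multiplicities agree. The noise need not be small.

Section~\ref{sec:background} defines the equation and its lattice approximation. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:example} examines weak noise. Section~\ref{sec:discussion} discusses related methods and open points, and Section~\ref{sec:conclusion} concludes.

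\section{Background}\label{sec:background}

\subsection{Stochastic Koopman operator of the Burgers equation}

Let $e$ be space-time white noise, and consider
\begin{equation}\label{eq:sbe}
\partial_tu+u\,\partial_xu=\tfrac12\partial_x^2u+\sqrt c\,\partial_xe,\qquad x\in\mathbb R/\mathbb Z,\qquad\int u\,dx=0.
\end{equation}
The equation with viscosity $k$, noise $\sigma_p\partial_xe$, and period $\ell$ reduces to this one with $c=\sigma_p^2\ell/(8k^3)$. Its eigenvalues are $2k/\ell^2$ times ours.

We use the Cole--Hopf solution $u=-\partial_x\log Z$, where $Z$ solves the It\^o equation $\partial_tZ=\frac12\partial_x^2Z-\sqrt c\,Ze$. The height $h=\log Z-\log Z(0)$ is a Markov process, and the law $\mu$ of $\sqrt c$ times a Brownian bridge is invariant. The stochastic Koopman semigroup
\[
\mathcal K^t\varphi(u)=\mathbb E[\varphi(u_t)\mid u_0=u]
\]
acts on $L^2(\mu)$, and we denote its generator by $\mathcal L$.

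For $j\in\mathbb Z$, let $\mathcal H_j$ be the invariant subspace of observables with {\em wavenumber} $j$, meaning that $\varphi(u(\cdot-x))=e^{-2\pi ijx}\varphi(u)$. It contains the Fourier mode $\hat u_j=\int ue^{-2\pi ijx}dx$.

\subsection{Exclusion process and transfer matrix}

For $N\geq2$, set
\[
n=2N,\qquad\delta=2/\sqrt{cn},\qquad q=e^{-c\delta}.
\]
Place $N$ particles on a ring of $n$ sites, with occupation variables $\eta_x$ and spins $\sigma_x=2\eta_x-1$. A particle jumps to an empty neighboring site at rate $1$ to the left and rate $q$ to the right. Let $H$ be the generator and $L_N=n^2H/2$. The uniform measure is invariant, and $\langle\cdot\rangle$ denotes its expectation. Put
\[
Z_x=q^{(\sigma_1+\dots+\sigma_x)/2},
\]
and let $h_N$ be the linear interpolation of $x/n\mapsto\log Z_x$.

We use the theorem of Bertini and Giacomin \cite{BG} in its periodic form \cite{CT}. These papers fix the constant in the asymmetry, whose value plays no role in their proofs.

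\begin{proposition}[\cite{BG,CT}]\label{prop:bg}
For the stationary process generated by $L_N$, the heights $h_N$ at finitely many times converge jointly in law, in the uniform topology, to those of the stationary solution of Eq.~\eqref{eq:sbe}.
\end{proposition}

We also use the fact that symmetric exclusion on a segment of length $l$ has Poincar\'e and logarithmic Sobolev constants $O(l^2)$, uniformly in the particle number \cite{Quastel,LY}.

The transfer matrix $\hat T(z)$ is defined by a carrier that holds at most one particle and visits the sites $1,\dots,n$ in order. Let $p=(1-q)/(1-qz)$. A full carrier at an empty site deposits its particle with weight $p$ and passes with weight $1-p$. An empty carrier at an occupied site takes the particle with weight $zp$ and passes with weight $1-zp$. Otherwise the carrier passes with weight $1$. Then $\hat T(z)\varphi(\eta)$ is the weighted sum of $\varphi$ at the final configuration, over the histories in which the carrier ends in its initial state.

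These are the weights of the stochastic six-vertex model. By the Yang--Baxter equation, the matrices $\hat T(z)$ commute. Expanding the weights at $z=1$ gives
\begin{equation}\label{eq:TH}
\hat T(z)=\Big(1+\frac{1-z}{1-q}H+O\big((1-z)^2\big)\Big)U,
\end{equation}
where $U$ shifts the configuration one site to the right. Lattice wavenumber $j$ means $U=e^{-2\pi ij/n}$.

\section{Spectrum of the stochastic Koopman generator}\label{sec:main}

The lemmas of this section are proved in the Appendix. Constants may depend on $c$ but never on $N$.

\subsection{Bethe equations}

Let $g(w)=e^{-cw^2/2}$ and $A=\sinh(cw/2)\,a$, $\tilde A=\coth(cw/2)A$, and define $B,\tilde B$ from $b$ in the same way. With $(f_1\star f_2)(w)=\int_0^\infty f_1(w+v)f_2(v)\,dv$, put
\[
F(A,B)=A\star\tilde B+\tilde A\star B,\qquad D=F(A,B)(0).
\]
Then Eq.~\eqref{eq:bethe} reads $\Phi(A,B)=0$, where
\[
\Phi(A,B)=\big(A+F(A,B)-Dg,\ B+F(B,A)-Dg\big).
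\]
For $R\geq1$, let $\X_R$ be the Hilbert space of pairs with $e^{Rw}A,\,e^{Rw}B\in H_0^1(0,\infty)$. Hardy's inequality and the identity
\begin{equation}\label{eq:Fprime}
F(A,B)'=A'\star\tilde B-\tilde A\star B'
\end{equation}
show that $\Phi$ is a continuous quadratic map on $\X_R$.

A {\em solution} is a zero of $\Phi$ that belongs to every $\X_R$. It is {\em isolated} if, for some $R$, it has an $\X_R$-neighborhood containing no other solution.

The Laplace transforms
\[
Q(\lambda)=1+\int_0^\infty e^{-\lambda w}a(w)\,dw,\qquad P(\lambda)=1+\int_0^\infty e^{\lambda w}b(w)\,dw,\qquad\hat g(\lambda)=\int_{\mathbb R}e^{-\lambda w}g(w)\,dw
\]
turn Eq.~\eqref{eq:bethe} into the Wronskian equation
\begin{equation}\label{eq:wr}
Q(\lambda-\tfrac c2)P(\lambda+\tfrac c2)-Q(\lambda+\tfrac c2)P(\lambda-\tfrac c2)=2D\,\hat g(\lambda).
\end{equation}
We also define
\begin{equation}\label{eq:TQ}
T(\lambda)=\frac{Q(\lambda-c)+\omega(\lambda)Q(\lambda+c)}{Q(\lambda)},\qquad\omega(\lambda)=\frac{\hat g(\lambda-c/2)}{\hat g(\lambda+c/2)}.
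\end{equation}
For a solution, Eq.~\eqref{eq:wr} shows that replacing $Q$ by $P$ gives the same $T$.

\begin{lemma}\label{lem:basic}
For every solution, $a$ and $b$ are smooth on $[0,\infty)$, and all their derivatives decay faster than any exponential. A nonzero solution has $D\neq0$. A solution is determined by the values of $T(\lambda)$ for large real $\lambda$.
\end{lemma}

In particular, $E(s)$ is defined by Eq.~\eqref{eq:energy} for every solution $s$.

\subsection{Spectrum on the lattice}

\begin{lemma}\label{lem:resolvent}
The lattice $L^2$ spaces embed isometrically in $L^2(\mu)$ so that $h_N\to h$ uniformly in probability and $(1-L_N)^{-1}$, extended by zero, converges in operator norm to $(1-\mathcal L)^{-1}$. Consequently, $\mathcal L$ has compact resolvent, and the Riesz projections converge in norm, also within each wavenumber. The nonzero eigenvalues of $L_N$ are bounded away from $0$.
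\end{lemma}

The {\em lattice equations} are obtained from Eq.~\eqref{eq:bethe} as follows. Restrict $w$ and $v$ to $\{\delta,\dots,N\delta\}$, set $a=b=0$ beyond $N\delta$, replace integrals by $\delta\sum$, and replace $g$ by
\[
g_N(k\delta)=\binom n{N+k}\Big/\binom nN.
\]
Linear interpolation of $A$ and $B$ identifies the unknowns with a subspace of $\X_R$ of dimension $n$. The equations define a map $\Phi_N$ of this subspace into itself.

Equations~\eqref{eq:wr} and \eqref{eq:TQ} carry over, with $\hat g_N(\lambda)=\hat g_N(0)\cosh^n(\delta\lambda/2)$. We use the variables
\[
y=e^{-\delta\lambda},\qquad z=-q^{-1/2}y
\]
interchangeably with $\lambda$. Now $Q=\prod_i(1-\alpha_iz)$ and $P=\prod_k(1-\beta_k/z)$ are polynomials, with resultant
\[
\mathcal R=\prod_{i,k}(1-\alpha_i\beta_k).
\]
Finally, the rescaled currents of the process and of its adjoint across one bond are
\[
J=\delta n^2\big[q\eta_n(1-\eta_1)-\eta_1(1-\eta_n)\big],\qquad J^*=\delta n^2\big[\eta_n(1-\eta_1)-q\eta_1(1-\eta_n)\big].
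\]
We write $\Res_s[G/\Phi_N]$ for the Grothendieck residue \cite{GH}. At a simple zero it equals $G(s)/\det\Phi_N'(s)$.

\begin{lemma}\label{lem:lattice}
(i) The lattice equations have $\binom nN$ solutions, counted with multiplicity. Their functions $T$ are the joint eigenvalues of the matrices $\hat T$, counted with algebraic multiplicity.

(ii) Let $\mathcal C$ be a set of nonzero lattice solutions, with joint spectral projection $\Pi_{\mathcal C}$. If $\Psi$ is a function of finitely many values of $T$, holomorphic near those taken on $\mathcal C$, then
\begin{equation}\label{eq:residue}
\sum_{s\in\mathcal C}\Res_s\!\left[\frac{\mathcal R\,D^{-2}\,\Psi(T)}{\Phi_N}\right]=-\big\langle J^*\,L_N^{-2}\,\Psi(\hat T)\,\Pi_{\mathcal C}J\big\rangle.
\end{equation}
\end{lemma}

By part (i) and Eq.~\eqref{eq:TH}, each lattice solution $s$ has a wavenumber and an eigenvalue $E_N(s)$ of $L_N$.

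\subsection{Passage to the limit}

For $|\im\lambda|\leq\pi/\delta$, write $\br=\min(1+|\lambda|,1/\delta)$.

\begin{lemma}\label{lem:operator}
Let $\Pi_N$ be the Riesz projection of $L_N$ for a small circle around an eigenvalue $E$ of $\mathcal L$.

(i) There is $M$ such that, for $\re\lambda\geq c/4$ and $\br\geq M$,
\[
\big\|(\hat T(\lambda)-1-\omega(\lambda))\Pi_N\big\|\lesssim|y|\,\br^{-7/4}.
\]

(ii) If $E\neq0$, then $\|\Pi_NJ\|$ and $\|\Pi_N^*J^*\|$ are bounded. Moreover, $J+2L_N\psi$ and $J^*+2L_N^*\psi$ are translation invariant, where $\psi=\frac{\delta}{2n}\sum_{x=1}^nx\sigma_x$.
\end{lemma}

\begin{lemma}\label{lem:compact}
(i) Every sequence of lattice solutions $s_N$ with bounded $E_N(s_N)$ has a subsequence that converges to a solution in every $\X_R$.

(ii) If lattice solutions $s_N$ converge in some $\X_R$ to a solution $s$, then $E_N(s_N)\to E(s)$, and the wavenumber of $s_N$ is eventually $a(0)/(2\pi i)$.
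\end{lemma}

The next lemma reduces the equations near a solution to finitely many variables.

\begin{lemma}\label{lem:reduction}
Let $s$ be a solution and let $R$ be sufficiently large. There are $d\geq0$, arbitrarily large real points $\lambda_1,\dots,\lambda_d$, and a polydisc $\Omega\subset\mathbb C^d$ centered at the value at $s$ of $\zeta=(T(\lambda_1),\dots,T(\lambda_d))$, with the following properties.

There are uniformly bounded holomorphic maps $\bm x_N:\Omega\to\X_R$ and $f_N:\Omega\to\mathbb C^d$ that converge locally uniformly to maps $\bm x$ and $f$, with $\bm x(\zeta(s))=s$. In a fixed neighborhood of $s$, the maps $\zeta$ and $\bm x_N$ identify the zeros of $\Phi_N$ with those of $f_N$, together with their local algebras. The same holds for $\Phi$, $\bm x$, and $f$. Every zero of $\Phi$ in this neighborhood is a solution.
\end{lemma}

The {\em multiplicity} of an isolated solution is the multiplicity of the corresponding zero of $f$. It is $1$ when $d=0$. The proof of Theorem~\ref{thm:main} shows that it does not depend on the choices made.

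\begin{lemma}\label{lem:det}
Let $s$ be a nonzero solution and let $R$ be sufficiently large. In a fixed neighborhood of $s$, and for all large $N$, the quantities $|\mathcal R|^{-1}$, $|\det\Phi_N'|$, and $\|\operatorname{adj}\Phi_N'\|$ are bounded.
\end{lemma}

\subsection{Exact spectrum}

\begin{theorem}\label{thm:main}
Let $c>0$. The generator $\mathcal L$ of Eq.~\eqref{eq:sbe} on $L^2(\mu)$ has compact resolvent, and
\[
\operatorname{spec}\mathcal L=\Big\{\tfrac12a(0)^2-a'(0):\ (a,b)\text{ is an isolated solution of Eq.~\eqref{eq:bethe}}\Big\}.
\]
Every isolated solution has $a(0)\in2\pi i\mathbb Z$. For $j\in\mathbb Z$ and $E\in\mathbb C$, the algebraic multiplicity of $E$ on $\mathcal H_j$ equals the total multiplicity of the isolated solutions with $a(0)=2\pi ij$ and $E(a,b)=E$.
\end{theorem}

\begin{proof}
We first show that every solution $s$ that is a subsequential limit of lattice solutions is isolated. For $s=0$, this follows from $\Phi'(0)=I$.

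Let $s\neq0$. By Lemmas~\ref{lem:resolvent} and \ref{lem:compact}, $E(s)$ is a nonzero eigenvalue. Let $\Pi_N$ be the associated projections, whose rank is eventually constant. Pass to a subsequence along which all lattice solutions belonging to $\Pi_N$ converge, and let $\mathcal C_N$ consist of those that converge to $s$. Fix a large $R$ and put
\[
\rho_N(G)=\sum_{s'\in\mathcal C_N}\Res_{s'}[G/\Phi_N].
\]
We claim that, for every small $\varepsilon>0$ and all large $N$,
\begin{equation}\label{eq:bounded}
|\rho_N(G)|\leq C_\varepsilon\sup|G|
\end{equation}
whenever $G$ is holomorphic on the part of the lattice space within distance $\varepsilon$ of $s$.

By Lemma~\ref{lem:reduction}, in the local algebras we have $G=\mathcal RD^{-2}\Psi(\zeta)$, where $\Psi=(D^2G/\mathcal R)\circ\bm x_N$. By Lemma~\ref{lem:det}, $|\Psi|\lesssim\sup|G|$ on a polydisc independent of $N$. The matrices $\hat T(\lambda_i)\Pi_N$ commute and have fixed rank, and they are bounded by Lemma~\ref{lem:operator}(i). By Lemma~\ref{lem:basic}, finitely many further values of $T$ separate $s$ from the other limits. Cauchy's formula therefore gives $\|\Psi(\hat T)\Pi_{\mathcal C_N}\|\lesssim\sup|G|$. Now Eq.~\eqref{eq:residue} and Lemma~\ref{lem:operator}(ii) prove the claim.

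Since $\Phi_N$ is quadratic,
\[
\Phi_N(\bm y)-\Phi_N(\bm x)=\bm M(\bm x,\bm y)(\bm y-\bm x),\qquad\bm M(\bm x,\bm y)=\Phi_N'\big(\tfrac12(\bm x+\bm y)\big).
\]
For any linear functional $l$, Cramer's rule gives
\begin{equation}\label{eq:cramer}
l(\bm y-\bm x)\det\bm M=l\big(\operatorname{adj}\bm M\,(\Phi_N(\bm y)-\Phi_N(\bm x))\big).
\end{equation}
Define $\Lambda_N(\bm x)=\rho_N(\det\bm M(\bm x,\cdot))$. By Eq.~\eqref{eq:bounded} and Lemma~\ref{lem:det}, these holomorphic functions are uniformly bounded near $s$. Hence they have a common Lipschitz constant on a smaller neighborhood.

If $\bm x\in\mathcal C_N$, then $\Lambda_N(\bm x)=1$. Indeed, the residue at $\bm x$ is $1$ by the transformation law for residues, and the other residues vanish by Eq.~\eqref{eq:cramer}.

Now let $\tilde s\neq s$ be a solution in this neighborhood. Choose lattice points $\tilde s_N\to\tilde s$, so that $\Phi_N(\tilde s_N)\to0$, and choose $l$ with $l(s-\tilde s)\neq0$. Put $\bm x=\tilde s_N$ in Eq.~\eqref{eq:cramer} and divide by $l(\bm y-\bm x)$, for $\bm y$ in a small ball around $s$. The term containing $\Phi_N(\bm y)$ has zero residue. By Eq.~\eqref{eq:bounded}, the other term contributes $O(\|\Phi_N(\tilde s_N)\|)$. Thus $\Lambda_N(\tilde s_N)\to0$. The common Lipschitz constant gives a lower bound on $\|\tilde s-s\|$ that does not depend on $\tilde s$, so $s$ is isolated.

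It remains to count. Let $s$ be any isolated solution, with multiplicity $m$. By Lemma~\ref{lem:reduction} and Rouch\'e's theorem in $\mathbb C^d$, exactly $m$ lattice solutions lie near $s$ for all large $N$, and they converge to $s$. By Lemma~\ref{lem:compact}, they converge in every $\X_R$, so $m$ does not depend on the choices. Their eigenvalues converge to $E(s)$, and their wavenumber is eventually $a(0)/(2\pi i)$, which is therefore an integer.

By Lemmas~\ref{lem:resolvent} and \ref{lem:lattice}(i), the multiplicity of $E$ on $\mathcal H_j$ equals, for large $N$, the number of lattice solutions with wavenumber $j$ and eigenvalue near $E$. By Lemma~\ref{lem:compact} and the first part of the proof, these solutions are precompact, and all their limits are isolated solutions with the same $j$ and $E$. The two counts agree.
\end{proof}

\begin{corollary}\label{cor:visible}
Let $j\neq0$, and let $E$ be an algebraically simple eigenvalue of $\mathcal L$ on $\mathcal H_j$. Then the Laplace transform of the stationary autocovariance $t\mapsto\mathbb E\big[\hat u_j(t)\overline{\hat u_j(0)}\big]$, which is meromorphic in $\mathbb C$, has a pole at $E$.
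\end{corollary}

\begin{proof}
Apply Eq.~\eqref{eq:residue} with $\Psi=1$ to the single lattice solution associated with $(j,E)$. By Lemma~\ref{lem:operator}(ii),
\[
\frac{\mathcal R}{D^2\det\Phi_N'}=-4\langle\psi\,\Pi_{\mathcal C}\psi\rangle.
\]
The left side is bounded away from zero by Lemma~\ref{lem:det}. On the right, $\Pi_{\mathcal C}$ converges to the rank-one spectral projection $\Pi$ on $\mathcal H_j$. Also $\psi\to c^{-1}\int h\,dx$ in $L^2$, and the $\mathcal H_j$ component of this limit is a multiple of $\hat u_j$. Hence $\int\overline{\hat u_j}\,\Pi\hat u_j\,d\mu\neq0$. This number is the residue at $E$.
\end{proof}

\begin{remark}
Covariances at positive lags are unchanged by independent white observation noise. They therefore contain every eigenvalue covered by Corollary~\ref{cor:visible}. For the linearized equation, the same covariance contains only $-2\pi^2j^2$.
\end{remark}

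\section{Example: weak process noise}\label{sec:example}

As $c\to0$, the process $h/\sqrt c$ converges to the solution of the linear stochastic heat equation, modulo constants. The compactness in the proof of Lemma~\ref{lem:resolvent} is uniform for $c\leq1$, so the resolvents again converge in norm. The limiting eigenvalues are the finite sums $-2\pi^2\sum_ij_i^2$ over nonzero integers $j_i$. Thus each such sum gives rise, for small $c$, to isolated solutions of Eq.~\eqref{eq:bethe} with the corresponding total multiplicity.

The following calculation is formal and serves only as a check of the constants. Try
\[
a(w)\approx(2\pi ij+cw)\,g(w),\qquad b(w)\approx(-2\pi ij+cw)\,g(w).
\]
Since $\int_0^\infty c(w/2+v)g(w+v)g(v)\,dv=g(w)/2$, this satisfies Eq.~\eqref{eq:bethe} through order $\sqrt c$ on the scale $w\sim c^{-1/2}$. Equation~\eqref{eq:energy} gives $E\approx-2\pi^2j^2-c$. Second-order perturbation theory applied directly to Eq.~\eqref{eq:sbe} gives the same shift,
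\[
-\frac{cj^2}{2}\sum_{l\neq0,j}\frac1{l(l-j)}=-c.
\]

\section{Discussion}\label{sec:discussion}

\subsection{Relation to the Bethe ansatz}

We do not claim the form of the equations as new. The Wronskian formulation appears in \cite{PS} and, for the exclusion process, in \cite{P10}. Its scaling limit is closely related to the equations of \cite{BD,P17}. Counting eigenvalues by a Wronski map with multiplicities follows \cite{MTV}. Equation~\eqref{eq:residue} is a relative of the Gaudin--Korepin norm formula \cite{Korepin}, and its proof uses products of transfer matrices as in \cite{MN}. The contribution here is the identification of the limiting equations with the spectrum of $\mathcal L$, in both directions and with multiplicities.

\subsection{Open points}

We do not know whether Eq.~\eqref{eq:bethe} has nonisolated solutions. By Theorem~\ref{thm:main}, they are not needed to describe the spectrum. We have not proved that the generalized eigenfunctions span $L^2(\mu)$. The theorem holds for every $c$, but we have shown that nonzero solutions exist only for small $c$. The method relies on the integrable lattice model and does not apply to nonconservative forcing.

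\section{Conclusion}\label{sec:conclusion}

For the periodic Burgers equation with conservative white noise, the stochastic Koopman eigenvalues are given exactly by the isolated solutions of two integral equations in one variable. Those that are simple within a nonzero wavenumber appear in the velocity autocovariance. The equation can thus serve as a nonlinear, infinite-dimensional test case for DMD with process noise, with reference eigenvalues defined independently of any estimator.

\appendix*
\section{Proofs of lemmas in Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:basic}}

The bounds in this paragraph hold with any exponential weight. By Eq.~\eqref{eq:Fprime} and the Cauchy--Schwarz inequality, $A'$ and $B'$ are bounded and continuous. Hence $\tilde A$ and $\tilde B$ are bounded, with derivatives $O(1/w)$ at $0$, and translation by $\varepsilon$ changes them by $O(\sqrt\varepsilon)$ in $L^1$. It follows that $A'$ and $B'$ are $\frac12$-H\"older, so $\tilde A'$ and $\tilde B'$ are integrable. The identity
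\[
(f_1\star f_2)'=f_1'\star f_2=-f_2(0)f_1-f_1\star f_2'
\]
now gives $A,B\in C^2$. Each repetition gives one more derivative.

We next record a fact that is used again below.

\smallskip
$(*)$ {\em Let $a\neq0$. If $\tilde P$ is entire and bounded on every left half-plane, and its Wronskian with $Q$ vanishes, then $\tilde P=0$.}
\smallskip

Indeed, $\tilde P/Q$ has period $c$. Since $Q\to1$ uniformly as $\re\lambda\to\infty$, this quotient is entire and bounded, hence constant. If the constant were nonzero, $Q$ would be bounded on $\mathbb C$, which forces $a=0$.

If $D=0$, then $(*)$ gives $a=0$, and symmetrically $b=0$.

Finally, the ratio $r(\lambda)=Q(\lambda-c)/Q(\lambda)$ satisfies
\begin{equation}\label{eq:riccati}
r(\lambda)=T(\lambda)-\omega(\lambda)/r(\lambda+c),\qquad r(+\infty)=1.
\end{equation}
Here $\omega=e^{-\lambda}$, so the recursion is contracting for large $\lambda$. Thus $T$ determines $r$, and hence $Q$. If two nonzero solutions have the same $Q$, then $(*)$ gives $D_2P_1=D_1P_2$. Letting $\lambda\to-\infty$ gives $D_1=D_2$, so $P_1=P_2$.

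\subsection{Proof of Lemma~\ref{lem:resolvent}}

The laws of $h_N$ converge weakly to the atomless measure $\mu$. By partitioning into small continuity sets, we can realize the uniform configuration as a function of $h$ so that $h_N\to h$ in probability. This defines the embeddings. Proposition~\ref{prop:bg} gives weak operator convergence of the semigroups, and hence of the resolvents.

Let $\nabla_{xx'}\varphi$ be the change of $\varphi$ under the exchange of sites $x$ and $x'$, and put $\mathcal E(\varphi)=n^2\sum_x\|\nabla_{x,x+1}\varphi\|^2$. Then
\[
-\re\langle\bar\varphi L_N\varphi\rangle=(1+q)\,\mathcal E(\varphi)/8.
\]
The Poincar\'e inequality gives the last assertion of the lemma.

We claim that the lattice functions with $\|\varphi\|^2+\mathcal E(\varphi)\leq1$, for all $N$ together, form a precompact set in $L^2(\mu)$. By the logarithmic Sobolev inequality, their squares are uniformly integrable. Truncation does not increase $\mathcal E$, so we may assume that they are uniformly bounded.

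Divide the ring into $m$ nearly equal blocks, and let $\varphi_m$ be the conditional expectation given the particle counts of the blocks. The Poincar\'e inequality and tensorization give $\|\varphi-\varphi_m\|\lesssim1/m$.

To compare neighboring vectors of counts, exchange a uniformly chosen particle of one block with a uniformly chosen hole of the next. This couples the two conditional measures. Writing an exchange as a product of adjacent ones gives $\|\nabla_{xx'}\varphi\|^2\lesssim\mathcal E(\varphi)/n$. Hence $\varphi_m$, as a function of the centered counts divided by $\sqrt n$, has bounded discrete $H^1$ norm on bounded regions. Here we use the local limit theorem, by which the weights on such a region are comparable to uniform weights.

Mollification and tightness now approximate $\varphi_m$ in $L^2$, uniformly, by a bounded equi-Lipschitz family of functions of finitely many heights. The Arzel\`a--Ascoli theorem proves the claim.

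Both $(1-L_N)^{-1}$ and its adjoint map the unit ball into a fixed multiple of this precompact set. Weak convergence therefore implies norm convergence. Finally, $U^{\lfloor nx\rfloor}$ converges strongly to translation by $x$. Hence the projections onto a fixed wavenumber converge strongly, and their products with the Riesz projections converge in norm.

\subsection{Proof of Lemma~\ref{lem:lattice}}

{\em Deformation.} Use the parameter $z/\xi_i$ at site $i$, and give a factor $\kappa$ to the histories in which the carrier starts full. Put
\[
\alpha(z)=\prod_i(1-z/\xi_i),\qquad\gamma(z)=z^{-N}\alpha(z)=\sum_k\gamma_kz^k.
\]
For $Q=\sum_{i=0}^NQ_iz^i$ and $P=\sum_{i=0}^NP_iz^{-i}$, consider the condition
\begin{equation}\label{eq:twisted}
W(z):=Q(z/q)P(z)-\kappa Q(z)P(z/q)\in\mathbb C\gamma(z).
\end{equation}
It consists of $n$ bilinear equations $W_k-W_0\gamma_k/\gamma_0=0$, $k\neq0$, on $\mathbb P^N\times\mathbb P^N$. At $\xi_i=\kappa=1$, in the chart $Q_0=P_0=1$, these are the lattice equations up to diagonal changes of variables, and $W_0=2\delta D$. Define
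\[
T(z)=\frac{\alpha(qz)Q(z/q)+\kappa q^N\alpha(z)Q(qz)}{\alpha(qz)Q(z)}.
\]
If $rW=\gamma$ for a scalar $r$, substitution gives
\begin{equation}\label{eq:Tpoly}
\alpha(qz)T(z)=r(qz)^N\big[Q(z/q)P(qz)-\kappa^2Q(qz)P(z/q)\big].
\end{equation}
Thus $\alpha(qz)T(z)$ is a polynomial. This is the usual system of Bethe equations for the zeros of $Q$.

We use the following theorem of Tarasov and Varchenko \cite{TV}. For generic $(\xi,\kappa)$, consider the solutions of the Bethe equations with $N$ distinct nonzero roots, no two of which have ratio $q$. Their Bethe vectors form an eigenbasis of $\hat T$, with eigenvalues $T$.

At $\kappa=0$, Eq.~\eqref{eq:twisted} has $\binom nN$ simple solutions, with $Q(z/q)=\prod_{i\in I_0}(1-z/\xi_i)$ and $|I_0|=N$. Hence, for generic parameters, its solutions satisfy these conditions and give all the joint eigenvalues.

{\em Proof of (i).} Let $\xi_i=\kappa=1$. If $W\neq0$, its extreme coefficients show that $Q_0P_0\neq0$. If $W=0$, then $Q/P$ is invariant under $z\mapsto qz$, so $Q$ and $P$ are constant. The projective solution set thus lies in an affine chart and is finite. By B\'ezout's theorem, its total multiplicity is $\binom nN$. The solutions and the characteristic polynomials depend continuously on $(\xi,\kappa)$ near this point, which proves (i). Distinct solutions have distinct $T$, since Eq.~\eqref{eq:TQ} determines the coefficients of $Q$ and $P$ recursively.

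{\em Moments of the transfer matrices.} Take generic parameters, and let $\langle\cdot\rangle_\xi$ be the expectation with weights proportional to $\prod\xi_i^{\eta_i}$. Write $\hat T_I=\prod_{i\in I}\hat T(\xi_i)$, and similarly $T_I$. Let $e_N$ be the elementary symmetric polynomial. We claim that
\begin{equation}\label{eq:moments}
\langle\hat T_I1\rangle_\xi=e_N(\kappa\xi_I,\xi_{I^c})/e_N(\xi).
\end{equation}
At $z=\xi_i$, the carrier exchanges its content with site $i$. Therefore
\[
\hat T(\xi_i)=R_{i,i+1}\cdots R_{in}\,\kappa^{\eta_i}R_{i1}\cdots R_{i,i-1},
\]
where $R_{ik}$ is the one-step matrix with site $i$ as carrier and parameter $\xi_i/\xi_k$. The matrix $R_{ik}$ preserves the constants, the sum $\eta_i+\eta_k$, and $\langle\cdot\rangle_\xi$. If $I$ is a final segment, induction gives $\hat T_I1=\kappa^{\sum_{i\in I}\eta_i}$, which proves Eq.~\eqref{eq:moments}. By the Yang--Baxter equation, conjugation by the matrices $R_{ik}$ reorders the sites. This proves the claim for every $I$.

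{\em Moments of the residues.} Let $\operatorname{Jac}$ be the Jacobian of the $n$ equations in the chart $Q_0=P_0=1$. For a form $G$ of bidegree $(N,N)$ in $(Q,P)$, put
\[
\Theta(G,\gamma)=\gamma_0\sum_s\frac{G}{W_0^2\operatorname{Jac}}(s).
\]
This is linear in $\gamma$. To see it, consider the cone of tensors $rQ\otimes P$. The map $rW$ from the cone to $\mathbb C^{n+1}$ is finite, because $W\neq0$ when $\kappa$ is not a power of $q$. The form $r^Ndr\,dQ\,dP$ is holomorphic away from the vertex, and so are the functions $r$ and $r^NG$. The trace of $r^{n+1}G\,dr\,dQ\,dP$ under $rW$ equals $\pm\Theta(G,\gamma)\,d\gamma$. This trace is holomorphic and homogeneous of degree $n+2$, so $\Theta$ is linear in $\gamma$.

The function $r$ is the entry $Q_0P_0$ of the tensor, while $W_{-N}\propto Q_0P_N$ and $W_N\propto Q_NP_0$. Consequently,
\begin{equation}\label{eq:vanish}
\Theta(G,\gamma)=0\quad\text{if }P_N\mid G\text{ and }\gamma_{-N}=0,\quad\text{or if }Q_N\mid G\text{ and }\gamma_N=0.
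\end{equation}

Now consider $S_I=\gamma_0\sum_s\mathcal RT_I/(W_0^2\operatorname{Jac})$. Invariance under rescaling of $z$ gives $S_\emptyset=K(\kappa)\gamma_0$ for some $K(\kappa)$. By Sylvester's formula, $\mathcal R$ is, up to sign, the determinant with $i$th row
\[
\big(P(\xi_i)\xi_i^k\big)_{k=1}^N,\qquad\big(Q(\xi_i)\xi_i^{-k}\big)_{k=0}^{N-1},
\]
divided by $\det(\xi_i^k)_{-N<k\leq N}$. On solutions,
\[
T(\xi_i)=Q(\xi_i/q)/Q(\xi_i)=\kappa P(\xi_i/q)/P(\xi_i).
\]
Hence $S_I=\Theta(G_I,\gamma)$, where $G_I$ is obtained by using $\kappa P(\xi_i/q)$ and $Q(\xi_i/q)$ in the rows $i\in I$.

The coefficients of $G_I$ stay bounded as $\xi_i\to0$ or $\infty$, and their only poles are at $\xi_i=\xi_k$. By Eq.~\eqref{eq:Tpoly}, $S_I$ has no poles there. Therefore $S_I$ is affine in each $1/\xi_i$.

Let $i\notin I$. The lowest coefficients of row $i$ show that the limit of $G_{I\cup\{i\}}-G_I$ as $\xi_i\to0$ is divisible by $P_N$. The highest coefficients show that the limit of $G_{I\cup\{i\}}-\kappa G_I$ as $\xi_i\to\infty$ is divisible by $Q_N$. By Eq.~\eqref{eq:vanish}, adding $i$ to $I$ preserves the coefficient of $1/\xi_i$ in $S_I$ and multiplies the constant term by $\kappa$. Since $\gamma_0=\pm e_N(\xi)/\prod\xi_i$, comparison with Eq.~\eqref{eq:moments} gives
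\[
S_I/\gamma_0=K(\kappa)\langle\hat T_I1\rangle_\xi.
\]

The functions $T_I$ span all functions on the generic solution set. Indeed, at $\kappa=0$ and for $|I|=N$, the function $T_I$ is supported exactly at $I_0=I^c$. It follows that
\begin{equation}\label{eq:generic}
\sum_{s\in\mathcal C}\frac{\mathcal R\,\Psi(T)}{W_0^2\operatorname{Jac}}=K(\kappa)\big\langle\Psi(\hat T)\Pi_{\mathcal C}1\big\rangle_\xi.
\end{equation}

{\em Proof of (ii).} Let $\xi_i\to1$ and then $\kappa\to1$. The sums become sums of residues. The solution that tends to $Q=P=1$ has $W_0\sim1-\kappa$ and $\mathcal R\to1$, while the residues at the other solutions stay bounded. Taking all solutions and $\Psi=1$ gives $(1-\kappa)^2K(\kappa)\to1/\operatorname{Jac}(0)$. Note also that $\operatorname{Jac}/\operatorname{Jac}(0)=\det\Phi_N'$.

The deformed matrix $H_\kappa$ in Eq.~\eqref{eq:TH} weights the jumps from $n$ to $1$ by $\kappa$ and the reverse jumps by $1/\kappa$. Therefore, up to $O((\kappa-1)^2)$,
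\[
H_\kappa1=\frac{\kappa-1}{\delta n^2}J,\qquad H_\kappa^{\mathsf T}1=-\frac{\kappa-1}{\delta n^2}J^*.
\]
The eigenvalue $0$ of $H$ is simple and belongs to the zero solution. We may thus insert $\Pi_{\mathcal C}=H_\kappa H_\kappa^{-2}\Pi_{\mathcal C}H_\kappa$ in Eq.~\eqref{eq:generic}. With $W_0=2\delta D$ and $L_N=n^2H/2$, the limit is Eq.~\eqref{eq:residue}.

\subsection{Proof of Lemma~\ref{lem:operator}}

{\em Proof of (i).} For smooth real periodic $\theta$, let $\varphi=\exp\big(\frac{i\delta}2\sum_x\theta(x/n)\sigma_x\big)$. The limits of these functions span a dense subspace of $L^2(\mu)$. By Lemma~\ref{lem:resolvent}, finitely many vectors $\Pi_N\varphi$ form a uniformly well-conditioned basis of the range of $\Pi_N$. Since $\Pi_N$ commutes with $\hat T$, it suffices to prove
\begin{equation}\label{eq:test}
\|(\hat T-1-\omega)\varphi\|\lesssim\br^{-7/4}.
\end{equation}
The factor $|y|$ then follows from the Schwarz lemma on $|y|\leq1/2$, because $\hat T=1+q^N=1+\omega$ at $y=0$.

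Put
\[
\beta=\frac{q^{1/2}+y}{1+q^{1/2}y},\qquad\rho=\frac z{1+z},\qquad v_x=e^{i\delta[\theta((x+1)/n)-\theta(x/n)]}-1.
\]
Then $\omega=\beta^n$. In the stated range of $\lambda$, direct calculation gives
\begin{equation}\label{eq:elementary}
1+|\rho|\lesssim\frac1{\delta\br},\qquad\frac{|p|^2}{1-|\beta|^2}=\frac{1-q}{1-|y|^2}\lesssim1,\qquad n(1-|\beta|)\gtrsim1,\qquad|1-\beta|\asymp|p|\,\delta\br.
\end{equation}
Also $v_x=O(\delta/n)$, $v_{x+1}-v_x=O(\delta/n^2)$, and $\sum_xv_x=O(\delta^2/n)$.

A history multiplies $\varphi$ by $1+v_x$ whenever the carrier leaves site $x$ full. Let $m_0$ and $m_1$ be the weights of the empty and the full carrier, and use the coordinates $(m_0+m_1,\ m_1/\rho-m_0-m_1)$. This gives
\[
\frac{\hat T\varphi}{\varphi}=\tr\prod_{x=1}^n\bm M_x(I+v_x\bm N),\qquad
\bm M_x=\begin{pmatrix}1&p\sigma_x\\0&\beta q^{-\sigma_x/2}\end{pmatrix},\qquad
\bm N=\begin{pmatrix}\rho&1-\rho\\\rho&1-\rho\end{pmatrix}.
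\]
The product of the matrices $\bm M_l$ over $x<l\leq x'$ has second column
\[
p\sum_{x<l\leq x'}\beta^{x'-l}\sigma_lZ_l/Z_{x'},\qquad\beta^{x'-x}Z_x/Z_{x'}.
\]
For independent symmetric spins, the first entry is a sum of reversed martingale differences. By Burkholder's inequality and Eq.~\eqref{eq:elementary}, the product has bounded moments of every fixed order. On either half of the ring, the uniform measure has bounded density with respect to independent spins. We can therefore transfer moment bounds by splitting the ring into halves and using H\"older's inequality.

Expand the trace in the $v_x$. The term of order zero is $1+\omega$. The term of order $k$ has $L^2$ norm at most $(C/\br)^k/k!$, so the terms with $k\geq2$ sum to $O(\br^{-2})$. The term of order one is
\[
\big(\rho+(1-\rho)\omega\big)\sum_xv_x+\rho p\sum_{l=0}^{n-1}\beta^l\sum_xX_xY_{x-l},\qquad X_x=v_x/Z_x,\quad Y_x=\sigma_xZ_x.
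\]
Its first part is $O(\delta^3/\br)$, which is negligible.

For the second part, Burkholder's inequality gives $\|\sum_xw_x\sigma_xZ_{x-1}^{\pm1}\|_4\lesssim\sqrt n\max|w_x|$ for deterministic $w_x$. Hence, for $|k|\leq N$, the unnormalized Fourier sums satisfy
\[
\|\hat Y(k)\|_4\lesssim\sqrt n,\qquad\|\hat X(k)\|_4\lesssim\delta/(1+|k|),
\]
where the second bound uses summation by parts. By Parseval's identity, the $L^2$ norm of the second part is at most a constant times
\[
|\rho p|\,\delta\sqrt n\sum_{|k|\leq N}\frac1{(1+|k|)\,n|1-\beta e^{2\pi ik/n}|}\lesssim|\rho p|\,\delta\sqrt n\,\frac{\log(2+\Xi)}{\Xi},\qquad\Xi=n|1-\beta|.
\]
For the last step, note that $n|1-\beta e^{2\pi ik/n}|\geq\Xi/2$ when $|k|\leq\Xi/(4\pi)$. For all $k$, it is at least a constant times $1+|k-k_0|$ for some $k_0$, with the distance taken modulo $n$.

Finally, $\Xi\lesssim\br$ if $|1-y|\leq1$, and $\Xi\leq2n\lesssim\br^2$ otherwise. By Eq.~\eqref{eq:elementary}, the second part is $O(\br^{-2}\log\br)$. This proves Eq.~\eqref{eq:test}.

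{\em Proof of (ii).} The continuity equation shows that $J+2L_N\psi$ is the average of the translates of $J$. This average equals a constant plus a bounded multiple of $\sum_x\sigma_{x-1}\sigma_x$. The norms of $\psi$ and $L_N\Pi_N$ are bounded. Using $\sum\sigma_x=0$, we have
\[
\sum_x\sigma_{x-1}\sigma_x=\text{const}+\sum_x(\sigma_x-\sigma_{x+1})\sum_{l=1}^{n-2}\Big(1-\frac l{n-1}\Big)\sigma_{x-l}.
\]
The inner sum has norm $O(\sqrt n)$ and does not involve the sites $x$ and $x+1$. Thus the pairing with a mean-zero function $\varphi$ is at most
\[
C\sqrt n\sum_x\|\nabla_{x,x+1}\varphi\|\lesssim\mathcal E(\varphi)^{1/2}.
\]
Unit vectors in the range of $\Pi_N^*$ have mean zero and bounded $\mathcal E$, so $\Pi_NJ$ is bounded. The adjoint process is treated in the same way.

\subsection{Proof of Lemma~\ref{lem:compact}}

By Eq.~\eqref{eq:TH}, $E_N=-\frac12n^2(1-q)\,\partial_z\log T|_{z=1}$, and $\omega$ vanishes to order $n$ at $z=1$. Put
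\[
\ell_Q(\lambda)=\log\frac{Q(\lambda-c/2)}{Q(\lambda+c/2)},
\]
and define $\ell_P$ likewise. Then
\begin{equation}\label{eq:EN}
E_N=\frac{n^2(1-q)}{2\delta}\,\ell_Q'(i\pi/\delta),\qquad U=e^{\ell_Q(i\pi/\delta)}.
\end{equation}
The same formulas hold with $\ell_P$. In particular, exchanging $a$ and $b$ preserves $E_N$.

{\em Proof of (i).} Pass to a subsequence along which $E_N$ converges. Its limit is an eigenvalue, so the bound of Lemma~\ref{lem:operator}(i) holds for the scalar $T$. By Eq.~\eqref{eq:riccati},
\[
r(\lambda)-1=(T-1-\omega)(\lambda)+\omega(\lambda)\big(1-1/r(\lambda+c)\big).
\]
We have $|\omega|\leq1$ for $\re\lambda\geq0$, and $|\omega|\leq1/8$ for $\re\lambda\geq3$ and large $N$. Induction from $\re\lambda=+\infty$ gives $|r-1|\lesssim|y|\br^{-7/4}$ for $\re\lambda\geq c/4$ and large $\br$. Since $Q(\lambda-c)=\prod_{k\geq0}r(\lambda+kc)$, we obtain
\begin{equation}\label{eq:Qbounds}
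|Q(\lambda)-1|\lesssim\br^{-3/4},\qquad|Q(\lambda)-Q(\lambda+c)|\lesssim\br^{-7/4}
\end{equation}
for $\re\lambda\geq-3c/4$ and large $\br$. By symmetry, the same holds for $P(-\lambda)$.

By Eq.~\eqref{eq:Tpoly}, the function $\hat g_N(\lambda+c/2)T(\lambda)$ is entire and has period $2\pi i/\delta$. Equation~\eqref{eq:TQ} for $Q$ and for $P$ bounds it on each vertical line far to the right or left. By the maximum principle, it is bounded on every strip. Since $\hat g_N\to\hat g\neq0$ locally uniformly, the recursion \eqref{eq:TQ} bounds $Q$ and $P$ on compact sets. Equation~\eqref{eq:wr} then bounds $D$.

On every strip, $|\hat g_N|$ has Gaussian decay for $|\im\lambda|\leq\pi/\delta$, uniformly in $N$. Rewrite Eq.~\eqref{eq:wr} as
\[
Q(\lambda-c)-Q(\lambda)=\frac{Q(\lambda)\,[P(\lambda-c)-P(\lambda)]+2D\hat g_N(\lambda-c/2)}{P(\lambda)}.
\]
Using this for $\re\lambda\leq3c/4$ extends Eq.~\eqref{eq:Qbounds} to every strip in finitely many steps.

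The lattice Laplace transform of $A$ is $\frac12[Q(\lambda-c/2)-Q(\lambda+c/2)]$. By Parseval's identity, $e^{Rw}A$ is bounded in the discrete $H^{9/8}$ norm for every $R$, and the same holds for $B$. This gives precompactness in every $\X_R$.

Finally, $\Phi_N(\bm x_N)\to\Phi(\bm x)$ whenever lattice points $\bm x_N$ converge to $\bm x$. For samples of smooth compactly supported functions, this is the convergence of Riemann sums, together with $g_N\to g$ in every weighted $H^1$ space. The general case follows from the uniform bilinear bounds, since Hardy's inequality and Eq.~\eqref{eq:Fprime} hold with differences in place of derivatives. Thus all limits are solutions.

{\em Proof of (ii).} Convergence in $\X_R$ gives locally uniform convergence of $Q$ on $\re\lambda\geq-c/2$. By the Riemann--Lebesgue argument, it also makes $Q-1$ uniformly small there for large $\br$. The same holds for $P$ on $\re\lambda\leq c/2$.

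On the cylinder $\mathbb C/(2\pi i/\delta)\mathbb Z$, consider the function that is zero in a large fixed disc, and outside it equals $\ell_Q$ on the right and $\ell_P$ on the left. By Eq.~\eqref{eq:wr}, its jump across the imaginary axis is $O(|\hat g_N|)$. Cauchy's formula represents it as
\[
\int_\Gamma\varrho_N(\nu)\,\frac\delta2\coth\frac{\delta(\lambda-\nu)}2\,d\nu,\qquad\int_\Gamma\varrho_N\,d\nu=0.
\]
Here $\Gamma$ consists of the boundary of the disc and the rest of the axis. There is no additive constant and the total mass is zero because the function vanishes at both ends of the cylinder.

The densities converge to the corresponding density $\varrho$ of $s$. On the axis, they are bounded by $C\cos^n(\delta\im\nu/2)$, so the formula can be differentiated at $i\pi/\delta$. Put $m_k=\int\nu^k\varrho\,d\nu$. Equation~\eqref{eq:EN} and dominated convergence give
\[
E_N=-\frac{n^2(1-q)\delta}{8}\int\varrho_N\tanh^2\frac{\delta\nu}2\,d\nu\to-\frac{m_2}{2c},\qquad n\,\ell_Q(i\pi/\delta)\to-\frac{m_1}c.
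\]
For the limit $s$, we have $\ell_Q=m_1\lambda^{-2}+m_2\lambda^{-3}+O(\lambda^{-4})$ as $\lambda\to+\infty$. On the other hand, Lemma~\ref{lem:basic} gives the asymptotic series $\log Q=a(0)/\lambda-E(s)/\lambda^2+\cdots$. Hence $m_1=c\,a(0)$ and $m_2=-2cE(s)$, which proves (ii).

\subsection{Proof of Lemma~\ref{lem:reduction}}

Fix a smooth $\chi$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Write
\[
\Phi'(A,B)=I+V+S,\qquad V(\dot A,\dot B)=\big(\chi F(\dot A,B),\ \chi F(\dot B,A)\big).
\]
Young's inequality gives
\[
\|V\|_{\X_R\to\X_R}\leq C\int_0^\infty e^{-Rv}(|\tilde A|+|\tilde B|)\,dv,
\]
with $C$ independent of $R$. Choose $R$ so large that, near $s$, this norm is at most $1/2$ on every $\X_{R'}$ with $R'\geq R$.

We also need that
\begin{equation}\label{eq:HS}
S:\X_{R-1}\to\X_R\quad\text{and}\quad V:\X_R\to\X_{R-1}\quad\text{are Hilbert--Schmidt.}
\end{equation}
By Eq.~\eqref{eq:Fprime} and Hardy's inequality, it suffices to consider $f_1\star f_2$ between weighted $L^2$ spaces. As an operator on $f_2$, with weights $R-1$ and $R$, its kernel is $f_1(w+v)e^{Rw-(R-1)v}$, which is square integrable. As an operator on $f_1$, with weights $R'$ and $R''$, its kernel is $f_2(v)e^{R''w-R'(w+v)}$. This is square integrable if $R''<R'$, or if $w$ is restricted to $[0,1]$. The remaining term of $S$ has rank one.

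Thus $\Phi'$ is Fredholm of index zero. If $\Phi(A,B)=0$, then $(I+V)(A,B)$ is a multiple of $(g,g)$ plus a compactly supported term. The Neumann series shows that $(A,B)$ belongs to every $\X_{R'}$. Likewise, $\ker\Phi'(s)$ is contained in every $\X_{R'}$, because $S$ at $s$ takes values in all these spaces.

The differentials of $T(\lambda)$, for large real $\lambda$, separate the points of this kernel. For $s=0$, the kernel is trivial. For $s\neq0$, suppose that $\dot T=0$. The linearization of Eq.~\eqref{eq:riccati} gives $\dot Q=0$. Then $(*)$ gives $\dot P=(\dot D/D)P$, and letting $\lambda\to-\infty$ gives $\dot P=0$.

Let $d=\dim\ker\Phi'(s)$. Choose $\lambda_1,\dots,\lambda_d$ so that $\zeta'$ is invertible on the kernel, and choose vectors $\bm e_1,\dots,\bm e_d$ spanning a complement of the range. The map
\begin{equation}\label{eq:augmented}
(\bm x,f)\mapsto\Big(\Phi(\bm x)-\sum_if_i\bm e_i,\ \zeta(\bm x)\Big)
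\end{equation}
has an invertible derivative at $(s,0)$.

On the lattice, replace $s$ and the $\bm e_i$ by their orthogonal projections. The bounds above hold uniformly, with sums in place of integrals, and $V_N\to V$ and $S_N\to S$ strongly. The operators $S_N$ are collectively compact. Indeed, if $(A,B)$ is smooth and compactly supported in $(0,\infty)$, summation by parts bounds one more difference of the output. Apart from multiples of $g_N$, the output has bounded support. The general case follows by approximation.

It follows that the derivatives of the lattice versions of Eq.~\eqref{eq:augmented} are uniformly invertible. Otherwise there would be unit vectors whose images tend to zero. Collective compactness and the strong convergence of $(I+V_N)^{-1}$ would then give a subsequence converging to a nonzero null vector of the limit.

The inverse function theorem now provides holomorphic inverses on balls of a common radius, with a common Lipschitz constant. Their values at $(0,\zeta)$ define $(\bm x_N(\zeta),f_N(\zeta))$. They converge because $\Phi_N$ converges to $\Phi$ along convergent sequences.

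\subsection{Proof of Lemma~\ref{lem:det}}

In the basis of lattice values, $V$ is strictly triangular. Hence $\det(I+V)=1$, and
\[
\tr S=\tr(\Phi_N'-I)=-2\delta\sum_wg_N(w)\big(\tilde A(w)+\tilde B(w)\big)
\]
is bounded. Put $Y=S(I+V)^{-1}=S-SV(I+V)^{-1}$. By Eq.~\eqref{eq:HS}, $SV$ has bounded trace norm, so $Y$ has bounded trace and bounded Hilbert--Schmidt norm. Therefore
\[
|\det\Phi_N'|=|\det(I+Y)|\leq\exp\big(|\tr Y|+\tfrac12\|Y\|_{\rm HS}^2\big)\lesssim1.
\]
The same bound holds after adding a rank-one operator of norm at most one. This bounds the adjugate.

For the resultant, choose $r_0$ so that, at $s$, we have $|Q-1|<1/4$ on $\re\lambda\geq r_0-1$ and $P\neq0$ on $\re\lambda=r_0$. Take $R>r_0+2$. The function $P$ has finitely many zeros to the left of this line. None of them is a zero of $Q$, by Eq.~\eqref{eq:wr} and $D\neq0$.

At lattice points near $s$, the polynomial $P$ has the same number of zeros $\nu_k$ there, at nearby positions. Put
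\[
P_0(\lambda)=P(\lambda)\prod_k\frac{1-e^{\delta(\lambda-r_0-1)}}{1-e^{\delta(\lambda-\nu_k)}}.
\]
This function has no zeros or poles on $\re\lambda\leq r_0$. Expand
\[
\log Q=\sum_{l\geq1}u_le^{-l\delta\lambda},\qquad\log P_0=\sum_{l\geq1}u_l'e^{l\delta\lambda}.
\]
Multiplicativity of the resultant and the series for $\log(1-\alpha\beta)$ give
\[
\mathcal R=\exp\Big(-\sum_{l\geq1}l\,u_lu_l'\Big)\prod_k\frac{Q(\nu_k)}{Q(r_0+1)}.
\]
The product is bounded away from zero. By Parseval's identity and $l\delta e^{-l\delta}\leq1$, the sum is bounded by a constant times the product of two $L^2$ norms over one period: that of $\log Q$ on $\re\lambda=r_0-1$, and that of $\log P_0$ on $\re\lambda=r_0$. Both are bounded, because $a$ and $b$ are bounded in weighted $L^2$ and each correction factor is $1+O(1/\br)$. This completes the proof.

\end{document}
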